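# Optimal $k$-centers of a graph: how small the perturbation must be, and how often the centers can change

Claude

*Autonomous unpublished manuscript*

## Abstract

Shahbaz, Belur, Bhawal and Pal define a $k$-center of an $n$-node graph as a set of $k$ nodes at which a sufficiently small diagonal perturbation $\epsilon$ maximizes the smallest Laplacian eigenvalue. For the paths they analyze, the second order in $\epsilon$ decides the answer. We show how far general unweighted graphs can be from this behavior. On connected graphs of bounded average degree, the centers stop changing once $0<\epsilon<2^{-O(nk)}$. This is sharp up to the constant in the exponent when $k$ and $n/k$ are large. We construct graphs with fewer than $2n$ edges in which one set is the unique center throughout $2^{-nk/20000}\le\epsilon\le n^{-30}$, and another is the unique center as $\epsilon\to0^+$. For even $k$, we also construct graphs whose center changes $\binom nk^{1-o(1)}$ times within $0<\epsilon<2^{-n/8}$, as $k$ and $n/k$ grow. Deleting two nodes from these graphs leaves a forest. The results also hold for negative $\epsilon$, which corresponds to the super-stochastic notion of center.

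## 1 Introduction

Port selection asks where a network should be connected to an external input or to ground. It arises in RC circuits, in consensus with leaders and in pinning control. A common objective is the smallest eigenvalue of the Laplacian after a gain $\epsilon$ is added at the chosen diagonal entries. The best ports can depend on the gain.

To obtain a notion that depends on the graph alone, Shahbaz, Belur, Bhawal and Pal [1] take $\epsilon$ sufficiently small. They show that the first-order term is the same for all sets of $k$ ports. Under divisibility assumptions, they then locate the best one and two ports of a path from the second-order term. They leave general graphs for future work. Any such extension meets two questions.

- How small must $\epsilon$ be before the center settles?
- How many different centers can appear before it does?

We answer the first up to a constant in the exponent, for sparse graphs with $k$ and $n/k$ large. For the second, we show that the trivial bound $\binom nk$ is nearly attained on a logarithmic scale.

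The closest earlier work concerns a single port. Bapat and Wu [2] determine the best node of a weighted tree for large gain and give partial results for bounded gain. Pirani, Moradi Shahrivar, Fidan and Sundaram [3] show that the best grounded node can be far from the information center. The latter is the node selected by the second-order term, so the two limits of the gain can disagree. We know of no earlier superpolynomial lower bound for either question.

Related phenomena are known elsewhere. Carstensen [4] gave parametric network problems with exponentially many breakpoints, using numerical weights that are unavailable here. Abrams, Landau, Pommersheim and Srivastava [5] obtained eigenvalue gaps of size $2^{-\Omega(n^2)}$ for nonsymmetric integer matrices from Mignotte's polynomials [6]. Our first construction borrows Mignotte's idea of raising an exponentially small number to a high power. The symmetric lattice section and the Wheatstone bridge, on which our graphs are built, are classical circuits.

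### 1.1 Notation

Graphs are connected, simple, undirected and unweighted, with $n$ nodes and Laplacian $L$. Its pseudoinverse is $L^+$. For a set $S$ of nodes, $1_S$ is the indicator vector and $D_S=\operatorname{diag}(1_S)$. We write $\mathbf 1$ for the all-ones vector and $e_x$ for a coordinate vector. Throughout, $1\le k<n$ and $\rho=k/n$. For a polynomial $P$, $\|P\|_1$ is the sum of the absolute values of its coefficients. "Large" means larger than an absolute constant. Constants in $O(\cdot)$ are absolute unless stated otherwise.

### 1.2 Organization of this paper

Section 2 defines the centers and Section 3 states the main results. Section 4 describes the two families of graphs and states the lemmas about them. Section 5 lists open questions. All proofs are in the appendix.

## 2 Definitions of $k$-centrality and the sign of the perturbation

**Definition 2.1.** For real $\epsilon$, let
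$$\lambda_S(\epsilon)=\lambda_{\min}(L+\epsilon D_S).$$
A *$k$-center at $\epsilon$* is a $k$-set that maximizes $\lambda_S(\epsilon)$. The family of these sets is denoted by $\mathcal C_k(\epsilon)$.

By the Perron–Frobenius theorem, $\lambda_S(\epsilon)$ is simple and has a positive eigenvector. Hence $\lambda_S$ is real analytic and strictly increasing. Also $|\lambda_S(\epsilon)|\le|\epsilon|$.

**Remark 2.2.** Positive $\epsilon$ models leakage to ground in an RC circuit. This is the MPLSE criterion as used in the path results of [1]. Negative $\epsilon$ gives the super-stochastic criterion MSup-LE of [1], because for $\tau>0$
$$\lambda_{\max}(I-\tau L+\epsilon D_S)=1-\tau\lambda_S(-\epsilon/\tau).$$
Definition 2.1 and Theorem 3.4 of [1] also write MPLSE with the negative sign. We treat both signs.

We use two classical estimates.

**Proposition 2.3.**

(a) [7] The second eigenvalue of $L$ is at least $2-2\cos(\pi/n)\ge4/n^2$.

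(b) [8] If $\Phi$ divides a nonzero $P$ in $\mathbb Z[x,y]$, then $\|\Phi\|_1\le2^{\deg_xP+\deg_yP}\|P\|_1$.

## 3 Main results: dependence of the $k$-centers on the perturbation

### 3.1 How small the perturbation must be

Our first result gives a strength below which the centers depend only on the graph and on the sign of $\epsilon$.

**Theorem 3.1.** Consider a graph of average degree $\bar d$, and let $\epsilon_0=(8\bar d+8)^{-2nk}$. Then $\mathcal C_k(\epsilon)$ is constant on $(0,\epsilon_0)$ and on $(-\epsilon_0,0)$.

For $\bar d\le4$, it therefore suffices that $|\epsilon|<2^{-11nk}$. The proof is a resultant estimate that uses almost nothing about graphs. Nevertheless, the product $nk$ in the exponent is necessary.

**Theorem 3.2.** Let $n=k\ell$, where $k$ and $\ell$ are large and $\ell\equiv10\pmod{60}$. There are a graph with $n$ nodes and fewer than $2n$ edges, and distinct $k$-sets $S,S'$, with the following properties.

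(a) For all sufficiently small $\epsilon>0$, $\mathcal C_k(\epsilon)=\{S\}$ and $\mathcal C_k(-\epsilon)=\{S'\}$.

(b) For $2^{-nk/20000}\le\epsilon\le n^{-30}$, $\mathcal C_k(\epsilon)=\{S'\}$ and $\mathcal C_k(-\epsilon)=\{S\}$.

(c) The Taylor coefficients of $\lambda_S$ and $\lambda_{S'}$ at $0$ agree in all orders up to $k/50$.

**Remark 3.3.** With $\ell$ fixed, the limiting center appears only below $2^{-\Omega(n^2)}$. By (c), no fixed order of the expansion identifies it. By (a), the equivalence of MPLSE and MSup-LE in [1, Theorem 3.4] does not extend to the leakage sign, however small the leakage is.

### 3.2 How often the centers can change

The next theorem shows that a large share of all $k$-sets, on a logarithmic scale, can take a turn as the center.

**Theorem 3.4.** Let $k$ be even, and let $k$ and $n/k$ be large. There is an $n$-node graph, which becomes a forest when two nodes are deleted, with at least
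$$\Big(\frac{n}{100k}\Big)^{k-2-\log_2k}$$
values of $\epsilon\in(0,2^{-n/8})$ whose families $\mathcal C_k(\epsilon)$ are pairwise disjoint. The same holds in $(-2^{-n/8},0)$.

No graph has more than $\binom nk\le(en/k)^k$ such values. The maximum is therefore $\binom nk^{1-o(1)}$ as even $k$ and $n/k$ tend to infinity. It is $2^{\Theta(n)}$ when $n/k$ is a large constant.

## 4 Auxiliary results

We first need the second-order expansion, with an error bound that is uniform over graphs.

**Lemma 4.1.** Let $U\subseteq\mathbb R^n$ be a subspace containing $\mathbf 1$. For a $k$-set $S$, let $\lambda^U_S(\epsilon)$ be the minimum on $U$ of the Rayleigh quotient of $L+\epsilon D_S$, and put
$$E^U(S)=\max_{x\in U}\big\{2(1_S-\rho\mathbf 1)^Tx-x^TLx\big\}.$$
For $|\epsilon|\le n^{-2}/2$,
$$|\lambda_S^U-\rho\epsilon|\le2n^2\epsilon^2,\qquad\Big|\lambda_S^U-\rho\epsilon+\frac{E^U(S)}n\epsilon^2\Big|\le2n^4|\epsilon|^3.$$
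In particular, if $E^U(T)\ge E^U(S)+n^{-5}$ and $0<|\epsilon|\le n^{-13}$, then $\lambda^U_T(\epsilon)<\lambda^U_S(\epsilon)$.

For $U=\mathbb R^n$ we omit the superscript. Then $E(S)=1_S^TL^+1_S$.

### 4.1 The lattice ring

In the graph for Theorem 3.2, all ports but one are forced. The last port goes to one of two mirror-image nodes. The only asymmetry is far away, and it reaches these nodes through two chains of almost balanced lattice sections. The two chains pull in opposite directions.

**Definition 4.2.** For $k,\ell,n$ as in Theorem 3.2, put
$$m=\lfloor k/100\rfloor,\quad N=\lfloor n/100\rfloor,\quad J=(\ell-22)/6,\quad r=k-4m-5.$$
Note that $J$ is even. The *lattice ring* consists of a hub $o$ and the following parts.

- **Ring.** For each $i$ modulo $2m+1$ there are two terminals $p_i,p_i'$ and four middle nodes $w_i,w_i',c_i,c_i'$. They form the paths $p_iw_ip_{i+1}$, $\ p_i'w_i'p_{i+1}'$, $\ p_ic_ip_{i+1}'$ and $p_i'c_i'p_{i+1}$. Every ring node is adjacent to $o$.
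- **Loads.** A load of type 1 consists of $\ell/5$ pendant paths with five nodes each. A load of type 2 consists of $\ell$ leaves. Each of $w_i,w_i'$ carries a load, of type 1 for $0\le i<m$ and of type 2 for $m\le i\le2m$. The terminal $p_m$ also carries a load of type 2.
- **Switch.** The nodes $u=p_0$ and $v=p_0'$ receive $J$ new common neighbors, and $(\ell-J)/2$ leaves each.
- **Drains.** There are $r$ drain nodes. Each has one leaf and is joined to $o$ by $\ell/2-1$ paths of length two with new midpoints.
- **Fan.** Each node of a new $N$-node path is joined to $o$ by a path of length two with a new midpoint. The first node also has a leaf.
- **Filler.** The remaining nodes, up to a total of $n$, form pendant paths at $o$ with at most 12 nodes each.

Let $F$ consist of $o$, the $4m+3$ nodes that carry loads, and the $r$ drain nodes. Thus $|F|=k-1$. Put $S_u=F\cup\{u\}$ and $S_v=F\cup\{v\}$.

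The filler tunes the second-order term of the whole graph so that it almost matches that of a type 1 load.

**Lemma 4.3.** The filler can be chosen so that
$$\ell^2E(S_u)=\ell^2E(S_v)=11n+\frac3{4^N-1}.$$
Every other $k$-set $S$ satisfies $E(S)\ge E(S_u)+1/20$. The graph has fewer than $2n$ edges.

### 4.2 The bridge graph

The graph for Theorem 3.4 has two hubs. Short-circuiting them cannot lower the smallest eigenvalue, and it makes many sets tie for the optimum. Each of these sets is optimal in the original graph whenever no current flows through the short circuit.

**Definition 4.4.** For $n,k$ as in Theorem 3.4, let $q=2^d$ be the largest power of two with $42kq\le n$. Put $m=k-2$ and $Q=mq$, so that $n/100\le Q<n/42$. The *bridge graph* consists of hubs $a,b$ and the following parts.

- **Spine.** Every node of a path $z_1,\dots,z_{m(2q+1)}$ is adjacent to both hubs. A leaf $z_0$ is attached to $z_1$. Divide the path into $m$ segments of $2q+1$ nodes, with midpoints $r_1,\dots,r_m$ in this order.
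- **Trees.** Each $r_i$ is the root of a complete binary tree of depth $d$. Every left child is adjacent to $a$, and every right child to $b$. The $q$ nodes of depth $d$ are called *sites*. Each site has 18 further neighbors of its own, each adjacent to both hubs.
- **Bias paths.** There are two more paths, with $N=10Q$ and $N'>N$ nodes, where $N'$ brings the total to $n$. Their nodes are adjacent to both hubs, except that the first node of the shorter path misses $b$ and the first node of the longer path misses $a$.

The hubs, spine and trees have $22Q-m+3$ nodes, so $N'$ exists. Deleting $a$ and $b$ leaves a forest, whose node set we call $W$.

A *transversal* is a set $T=\{a,b,x_1,\dots,x_m\}$ in which $x_i$ is a site of tree $i$. For a site $x$, let $\xi_j(x)$ be $1$ or $-1$ according as the $j$-th step from the root to $x$ goes left or right.

Let $M$ be the principal submatrix of $L$ on $W$. Let $s\in\mathbb R^W$ equal $1$ at left children, $-1$ at right children and $0$ elsewhere. Put
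$$\Gamma=M^{-1},\qquad t=\Gamma\mathbf 1,\qquad h=\Gamma s,\qquad g_i=\Gamma(r_i,z_1).$$
In the next lemma, "constant" means independent of the site and of the tree.

**Lemma 4.5.** There is $\alpha\in[1/(5q^2),1]$ for which the following hold.

(a) Entrywise, $\Gamma\ge0$ and $t\le3$. Moreover,
$$g_1\le3^{-q},\quad g_{i+1}\le9^{-q}g_i,\quad g_m\ge2^{-6Q},\quad\sum_{l\ne i}\Gamma(r_i,r_l)\le3^{-q}.$$

(b) Let $x,y$ be sites of trees $i,j$. Then $\Gamma(x,y)-\alpha^2\Gamma(r_i,r_j)$ is zero if $i\ne j$, nonnegative if $i=j$, and constant if $x=y$. Both $t(x)-\alpha g_i$ and $\sum_l\Gamma(r_i,r_l)$ are constant.

(c) We have $h^T\mathbf 1=h^Tt=0$. At a site $x$, both $h(x)$ and $(\Gamma h)(x)$ are linear forms in $\xi_1(x),\dots,\xi_d(x)$ with constant coefficients.

(d) The values of $h$ at distinct sites of one tree differ by at least $2\alpha$. The values at all sites are rational, with a common denominator at most $20^{20q}$.

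Write $\bar\lambda_S$ and $\bar E(S)$ for the quantities of Lemma 4.1 with $U=\{x:x(a)=x(b)\}$. On this subspace $x^TLx=\chi^TM\chi$, where $\chi=x|_W-x(a)\mathbf 1$. Swapping the two subtrees below a tree node preserves $M$. Hence all transversals $T$ have the same value $\bar\lambda_T(\epsilon)=\bar\lambda(\epsilon)$.

Let $|\epsilon|\le n^{-13}$. Lemma 4.5(a) gives $M\succeq I/3$, so a minimizer for $\bar\lambda_T$ cannot vanish at the hubs. Normalize it to be $1$ there, and write it as $\mathbf 1+\chi$ on $W$. With $D_T$ restricted to $W$,
$$M\chi=(\bar\lambda I-\epsilon D_T)(\mathbf 1+\chi).\tag{1}$$
Thus $\|\chi\|_\infty=O(|\epsilon|)$ and the minimizer is positive. Define its *imbalance* by
$$I_T(\epsilon)=\sum_{x\sim a}\chi(x)-\sum_{x\sim b}\chi(x).$$

**Lemma 4.6.** Let $0<|\epsilon|\le n^{-13}$, and suppose that some transversal has zero imbalance at $\epsilon$. Then $\mathcal C_k(\epsilon)$ consists exactly of the transversals with zero imbalance at $\epsilon$.

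## 5 Concluding remarks and future directions

For sparse graphs with $k$ and $n/k$ large, "sufficiently small" means $2^{-\Theta(nk)}$ in the worst case. A graph two nodes away from a forest can also have exponentially many centers. These results concern exact optimality: the competing eigenvalues in both constructions are extremely close.

Two questions remain. For dense graphs, Theorem 3.1 gives only $n^{-O(nk)}$, and we do not know whether the extra logarithm in the exponent is needed. Both constructions also rely on cycles, so they do not determine the threshold or the number of centers for trees.

## References

[1] K. Shahbaz, M. N. Belur, C. Bhawal and D. Pal, "Optimal $k$-centers of a graph: a control-theoretic approach," arXiv:2406.05512, 2024.

[2] R. Bapat and C. W. Wu, "Control localization in dynamical systems connected via a weighted tree," IBM Research Report RC25466, 2014.

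[3] M. Pirani, E. Moradi Shahrivar, B. Fidan and S. Sundaram, "Robustness of leader-follower networked dynamical systems," arXiv:1604.08651, 2016.

[4] P. J. Carstensen, "Complexity of some parametric integer and network programming problems," *Math. Programming*, vol. 26, pp. 64–75, 1983.

[5] A. Abrams, Z. Landau, J. Pommersheim and N. Srivastava, "On eigenvalue gaps of integer matrices," arXiv:2212.07032, 2022.

[6] M. Mignotte, "Some useful bounds," in *Computer Algebra*, Springer, 1982, pp. 259–263.

[7] M. Fiedler, "Algebraic connectivity of graphs," *Czechoslovak Math. J.*, vol. 23, pp. 298–305, 1973.

[8] K. Mahler, "On some inequalities for polynomials in several variables," *J. London Math. Soc.*, vol. 37, pp. 341–344, 1962.

## 6 Appendix

### Proof of Theorem 3.1

Let $P_S(\epsilon,\lambda)=\det(L+\epsilon D_S-\lambda I)$. This integer polynomial has degree $k$ in $\epsilon$ and degree $n$ in $\lambda$. Bounding the determinant row by row gives
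$$\|P_S\|_1\le\prod_x(2\deg x+2)\le(2\bar d+2)^n.$$
Since $\lambda_S$ is analytic, some irreducible factor $\Phi_S$ of $P_S$ satisfies $\Phi_S(\epsilon,\lambda_S(\epsilon))\equiv0$. It has positive degree in $\epsilon$, because $\lambda_S$ is not constant. By Proposition 2.3(b), $\|\Phi_S\|_1\le(8\bar d+8)^n$.

Consider two $k$-sets $S,T$. If $\Phi_S=\pm\Phi_T$, then $\lambda_T(\epsilon)$ is always an eigenvalue of $L+\epsilon D_S$. Near $\epsilon=0$ it must be the smallest one, so $\lambda_S\equiv\lambda_T$.

Otherwise, the resultant $R(\lambda)$ of $\Phi_S$ and $\Phi_T$ with respect to $\epsilon$ is a nonzero integer polynomial. The Sylvester matrix has at most $2k$ rows, so $\|R\|_1\le1/\epsilon_0$. If $\lambda_S(\epsilon)=\lambda_T(\epsilon)$ with $\epsilon\ne0$, the common value is a nonzero root of $R$. Such a root has modulus at least $1/\|R\|_1$. Hence $|\epsilon|\ge|\lambda_S(\epsilon)|\ge\epsilon_0$.

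The ordering of the $k$-sets is therefore constant on each of the two intervals. ∎

### Proof of Theorem 3.2

Take the lattice ring of Lemma 4.3, and let $0<|\epsilon|\le n^{-30}$. By Lemmas 4.1 and 4.3, only $S_u$ and $S_v$ can be centers. Let $\lambda$ be either $\lambda_{S_u}(\epsilon)$ or $\lambda_{S_v}(\epsilon)$, and put
$$\delta=\frac3{k(4^N-1)}\in(0,4^{-N}].$$
The same lemmas give $|\epsilon|/(2n)\le|\lambda|\le|\epsilon|$. Inverting the expansion gives
$$\epsilon=\ell\lambda+(11\ell+\delta)\lambda^2+O(n^8|\lambda|^3).\tag{2}$$
We compare $H_+=L+\epsilon D_{S_u}-\lambda I$ and $H_-=L+\epsilon D_{S_v}-\lambda I$ by Schur complements.

**Step 1: the loads.** Let $B$ be the principal submatrix of $L$ on the $\ell$ nodes of a load. The block $B-\lambda I$ is positive definite, and its coupling to the carrying node is $-B\mathbf 1$. Eliminating the block amounts to deleting the load from the graph and subtracting
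$$\ell\lambda+\lambda^2\mathbf 1^T(B-\lambda I)^{-1}\mathbf 1$$
from the diagonal entry of the carrying node.

A pendant path with $j$ nodes contributes $1^2+\dots+j^2$ to $\mathbf 1^TB^{-1}\mathbf 1$. So this quantity is $11\ell$ for type 1 and $\ell$ for type 2. Every carrying node also has a port. By (2), the port and the load together add to its diagonal entry
$$\mu_1=\delta\lambda^2+O(n^8|\lambda|^3)\quad\text{or}\quad\mu_2=(10\ell+\delta)\lambda^2+O(n^8|\lambda|^3),\tag{3}$$
according to the type.

**Step 2: the mirror symmetry.** The graph without loads has an involution that exchanges primed and unprimed ring nodes, exchanges the leaves of $u$ and $v$, and fixes all other nodes. Put $e_i^\pm=(e_{p_i}\pm e_{p_i'})/\sqrt2$. After Step 1, $H_\pm$ becomes
$$K\pm\frac\epsilon2\big(e_0^+(e_0^-)^T+e_0^-(e_0^+)^T\big)+\frac{\mu_2}2\big(e_m^+(e_m^-)^T+e_m^-(e_m^+)^T\big).$$
Here $K$ commutes with the involution. It is the Laplacian of the graph without loads plus a diagonal matrix of norm $O(|\epsilon|)$. Odd vectors are orthogonal to $\mathbf 1$, so $K$ is positive definite on them by Proposition 2.3(a).

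In the odd subspace, eliminate the coordinates of the middle nodes and of the leaves. This leaves a positive definite matrix $A$ in the basis $e_0^-,\dots,e_{2m}^-$. It is cyclically tridiagonal, with $A_{ii}=11/3+O(|\epsilon|)$ for $i\ne0$. The entry $A_{i,i+1}$ is $\tau_1$ for $i<m$ and $\tau_2$ for $i\ge m$, where
$$\tau_j=\frac1{3-\lambda}-\frac1{3-\lambda+\mu_j}=\frac{\mu_j}{(3-\lambda)(3-\lambda+\mu_j)}.$$
The cofactor formula has one term for each of the two paths from $0$ to $m$:
$$(A^{-1})_{0m}\det A=(-1)^m\Theta,\qquad\Theta=\tau_1^m\Delta_1-\tau_2^{m+1}\Delta_2.\tag{4}$$
Here $\Delta_1$ and $\Delta_2$ are the principal minors on $\{m+1,\dots,2m\}$ and $\{1,\dots,m-1\}$. These blocks have their eigenvalues in $[3,4]$, so $1\le\Delta_j\le4^m$.

Eliminating the whole odd subspace leaves matrices $\Sigma_\pm$ on the even subspace, with
$$\Sigma_--\Sigma_+=\omega\big(e_0^+(e_m^+)^T+e_m^+(e_0^+)^T\big),\qquad\omega=\tfrac12\epsilon\mu_2(A^{-1})_{0m}.$$

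Take $\lambda=\lambda_{S_u}(\epsilon)$, and let $y$ be the even component of the positive null vector of $H_+$. Then $\Sigma_+y=0$. Choosing the eliminated coordinates optimally for $H_-$ extends $y$ to a vector $x$ with $\|x\|\ge\|y\|$ and
$$x^TH_-x=2\omega\,(y^Te_0^+)(y^Te_m^+).$$
Both inner products are positive. The same argument applies with $u$ and $v$ exchanged. Hence, for some $\theta,\theta'\in(0,1]$,
$$\theta'\,\omega\big|_{\lambda=\lambda_{S_v}}\ \le\ \lambda_{S_v}-\lambda_{S_u}\ \le\ \theta\,\omega\big|_{\lambda=\lambda_{S_u}}.\tag{5}$$

**Step 3: the sign.** Suppose that $\Theta$ has the same nonzero sign for both choices of $\lambda$. Since $\mu_2>0$, (4) and (5) show that $\lambda_{S_v}-\lambda_{S_u}$ has the sign of $(-1)^m\epsilon\,\Theta$.

Fix the graph and let $\epsilon\to0$. By (3), $\tau_1\sim\delta\lambda^2/9$, and $\tau_2$ is also of order $\lambda^2$. The first term of $\Theta$ dominates, so $\Theta>0$. This proves (a), with $\{S,S'\}=\{S_u,S_v\}$.

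For the fixed graph, $\omega$ has order $\epsilon^{2m+3}$. Since $2m+2>k/50$, (5) proves (c).

Now let $|\epsilon|\ge2^{-nk/20000}$. For large $k$ this exceeds $2n\,2^{-Nm}$, so $\lambda^2>4^{-Nm}\ge\delta^m$. Also $(n^9|\lambda|)^m\le(n^9|\lambda|)^3<\lambda^2$. By (3),
$$\tau_2\ge\lambda^2,\qquad|\tau_1|\le\tfrac14\lambda^2\max\{\delta,n^9|\lambda|\}.$$
Therefore $|\tau_1|^m\Delta_1<\lambda^{2m+2}\le\tau_2^{m+1}\Delta_2$. So $\Theta<0$, which proves (b). ∎

### Proof of Theorem 3.4

Take the bridge graph, put $\gamma=2^{-7Q}$, and let $0<|\epsilon|\le\gamma^2$. Note that $\gamma^2<\min\{2^{-n/8},n^{-13}\}$. The imbalance is $s^T\chi$ plus a contribution from the first nodes of the two bias paths.

**Step 1: the bias paths.** On a bias path, (1) gives $\chi=\bar\lambda(M-\bar\lambda I)^{-1}\mathbf 1$. There we also have $(M-\bar\lambda I)\mathbf 1=(2-\bar\lambda)\mathbf 1-e_1$, where $e_1$ marks the first node.

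If the path has $j$ nodes, series and parallel reduction shows that the first diagonal entry of $(M-\bar\lambda I)^{-1}$ is $1/Y_j$, where
$$Y_j=1-\bar\lambda+\phi^{j-1}(0),\qquad\phi(y)=\frac{2-\bar\lambda+y}{3-\bar\lambda+y},$$
and the superscript denotes iteration. The two paths therefore contribute $\bar\lambda\,\delta(\epsilon)$, where
$$\delta(\epsilon)=\frac{1/Y_N-1/Y_{N'}}{2-\bar\lambda}.$$
We have $0<\phi(0)<1$, and $0<\phi'\le1/8$ on $[0,\infty)$. Hence $0<\delta(\epsilon)\le8^{1-N}\le\gamma^4$, also at $\epsilon=0$. This contribution is the same for all transversals.

**Step 2: the trees.** Put $\chi_1=\Gamma(\rho\mathbf 1-1_T)$, with vectors restricted to $W$. By (1) and Lemma 4.1, $\|\chi-\epsilon\chi_1\|_\infty=O(n^2\epsilon^2)$. Using $s^T\chi=h^TM\chi$ and $h^T\mathbf 1=0$, we obtain
$$I_T(\epsilon)=\bar\lambda\,\delta(\epsilon)-\epsilon A_T+\epsilon^2B_T+O(n^3|\epsilon|^3),\tag{6}$$
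where
$$A_T=\sum_ih(x_i),\qquad B_T=h^T(\rho I-D_T)\chi_1=O(n).$$
By Lemma 4.5(d), either $A_T=0$ or $|A_T|\ge20^{-20q}\ge\gamma$.

Call $T$ *neutral* if $\sum_i\xi_j(x_i)=0$ for every $j$. There are $\binom m{m/2}^d$ neutral transversals. For each of them, Lemma 4.5(c) gives $A_T=0$ and
$$h^T\chi_1=\rho h^Tt-\sum_i(\Gamma h)(x_i)=0.$$
By Lemma 4.5(b), $\chi_1(x_i)-\rho\alpha g_i$ does not depend on $i$. So for neutral $T$,
$$B_T=-\rho\alpha\sum_ig_ih(x_i).\tag{7}$$

Suppose that two neutral transversals $T,T'$ first differ in tree $i$. Lemma 4.5(a,d) and $|h|\le3$ give
$$|B_T-B_{T'}|\ge\rho\alpha g_i\,(2\alpha-12\cdot9^{-q})\ge\rho\alpha^2g_m\ge\gamma.\tag{8}$$
The last step uses $\rho>1/(84q)$.

Reversing all the signs $\xi_j(x_i)$ gives another neutral transversal and negates (7). So $|B_T|\ge\gamma/2$ for neutral $T$, and each sign occurs for exactly half of them.

**Step 3: balancing the bridge.** Let $T$ be neutral. As $\epsilon\to0$, $I_T(\epsilon)/\epsilon$ tends to $\rho\delta(0)>0$. At $\epsilon=-\operatorname{sign}(B_T)\gamma^2$, (6) gives
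$$I_T(\epsilon)/\epsilon\le\gamma^4-\gamma^3/2+O(n^3\gamma^4)<0.$$
Hence $I_T$ vanishes at some $\epsilon_T$ with $0<|\epsilon_T|<\gamma^2$, whose sign is opposite to that of $B_T$.

Let $S\in\mathcal C_k(\epsilon_T)$. By Lemma 4.6, $S$ is a transversal and $I_S(\epsilon_T)=0$. Subtracting the two instances of (6) gives
$$-A_S+\epsilon_T(B_S-B_T)=O(n^3\epsilon_T^2).$$
First, $|A_S|=O(n\gamma^2)<\gamma$, so $A_S=0$. It follows that $|B_S-B_T|=O(n^3\gamma^2)<\gamma/2$. By (8), $S$ determines $T$. The families $\mathcal C_k(\epsilon_T)$ are therefore pairwise disjoint.

Since $q>n/(84k)$, the number of values of each sign is
$$\frac12\binom m{m/2}^d\ge\frac12\Big(\frac{2^{k-2}}k\Big)^d=\frac12\,q^{k-2-\log_2k}\ge\Big(\frac n{100k}\Big)^{k-2-\log_2k}.\qquad∎$$

### Proof of Lemma 4.1

Compress $L$ and $D_S$ to $U$. The compression of $L$ has the simple eigenvalue $0$, and its other eigenvalues are at least $4/n^2$. For complex $|\epsilon|\le n^{-2}$, every perturbed eigenvalue is within $|\epsilon|$ of this spectrum. So exactly one has modulus less than $2n^{-2}$. It is analytic in $\epsilon$ and has modulus at most $|\epsilon|$.

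By Cauchy's estimate, its $j$-th Taylor coefficient has modulus at most $n^{2j-2}$. The usual perturbation formulas at the unit eigenvector $\mathbf 1/\sqrt n$ give the first two coefficients as $\rho$ and $-E^U(S)/n$. Summing the tails proves both bounds. The last assertion follows from $n^{-6}\epsilon^2>4n^4|\epsilon|^3$. ∎

### Proof of Lemma 4.3

Put $\sigma=1_F+\frac12(e_u+e_v)$, and solve $Lf=\mathbf 1-\ell\sigma$ with $f(o)=0$. For a $k$-set $S$ and $z=1_S-\sigma$, we have $\mathbf 1-\ell1_S=Lf-\ell z$. Therefore
$$\ell^2E(S)=f^TLf-2\ell f^Tz+\ell^2z^TL^+z.\tag{9}$$

**The potential $f$.** Along a pendant path with $j$ nodes, $f$ increases by $j,j-1,\dots,1$. The other values, and the contributions to $f^TLf$, are as follows. They are verified by substitution at every node other than $o$.

| Part | Nodes | Values of $f$ | Contribution to $f^TLf$ |
|---|---|---|---|
| Ring | $6(2m+1)$ | $1$ | $6(2m+1)$ |
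| Type 1 loads | $2m\ell$ | pendant paths | $22m\ell$ |
| Type 2 loads | $(2m+3)\ell$ | pendant paths | $(2m+3)\ell$ |
| Switch | $\ell$ | $3/2$ at the common neighbors | $\ell-J/2$ |
| Drains | $r(\ell/2+1)$ | $-3$ at drain nodes, $-1$ at midpoints | $r(5\ell/2-4)$ |
| Fan | $2N+1$ | see below | $5N+7+R_N$ |

Without its leaf, the fan would have potential $3$ on the path and $2$ at the midpoints, contributing $5N$. The leaf injects one more unit of current at the first node. This adds $2\cdot3+R_N+1$, where $R_N$ is the effective resistance from that node to $o$. From $R_1=2$ and $R_{N+1}^{-1}=\frac12+(1+R_N)^{-1}$, we get
$$R_N=1+\frac3{4^N-1}.$$
For every filler, $-3\le f\le78$.

**The sets $S_u$ and $S_v$.** Here $z=\pm\frac12(e_u-e_v)$, so $f^Tz=0$. Let $x$ be $1$ on $u$ and its leaves, and $1/3$ on the four middle nodes adjacent to $u$ and on their loads. Give $x$ the opposite values on the side of $v$, and the value $0$ elsewhere. Then
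$$Lx=(J+1+8/3)(e_u-e_v)=\frac\ell6(e_u-e_v).$$
Hence $z^TL^+z=3/\ell$, and $\ell^2E(S_u)=\ell^2E(S_v)=f^TLf+3\ell$.

**The filler.** As $k,\ell\to\infty$, the table accounts for $(0.54+o(1))n$ nodes and a contribution of $(2.69+o(1))n$. That contribution is an integer plus $3/(4^N-1)$. So the filler has $(0.46+o(1))n$ nodes, and its contribution must exceed its number of nodes by a prescribed integer $X=(7.85+o(1))n$.

Paths with $1,2,3,12$ nodes have excess $0,3,11,638$, respectively. Write $X=638X_1+X_0$ with $20\le X_0<658$. Every integer at least 20 is a nonnegative integer combination of 3 and 11. Thus $X$ is realized with $12X_1+O(1)<0.2n$ nodes. Make the remaining filler nodes leaves.

**Other sets.** Let $S\ne S_u,S_v$. Put $Z=S\setminus(F\cup\{u,v\})$ and $j=|Z|$. The vector $z$ has sum zero, and its positive entries sum to at most $j+1$. So $|f^Tz|\le81(j+1)$. We bound the last term of (9) using $z^TL^+z\ge(z^Tx)^2/x^TLx$.

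- If $j\ge1$, take $x=1_Z$. The nodes of $Z$ have degree at most 5, so $z^TL^+z\ge j/5$.
- If $j=0$, then $u,v\in S$. Let $x$ indicate $u$, $v$ and the $\ell$ switch nodes. Ten edges leave this set and $z^Tx=1$, so $z^TL^+z\ge1/10$.

In both cases, for large $\ell$,
$$\ell^2\big(E(S)-E(S_u)\big)\ge(j+1)(\ell^2/10-162\ell)-3\ell\ge\ell^2/20.$$

**Edges.** The edges can be assigned to nodes so that middle nodes receive three, filler nodes receive one, and all other nodes receive at most two. Filler nodes outnumber middle nodes, so there are fewer than $2n$ edges. ∎

### Proof of Lemma 4.5

The vector $\Gamma e_x$ is the potential produced by a unit current at $x$ with both hubs grounded. Thus $0\le\Gamma(y,x)\le\Gamma(x,x)$. The diagonal entry is an effective resistance, and is at least $1/\deg x$. Below, a subtree includes the 18 extra neighbors of each of its sites.

**Part (a).** Every node of $W$ except $z_0$ is adjacent to a hub, so $M\mathbf 1\ge\mathbf 1-e_{z_0}$. Hence $t\le1+\Gamma(z_0,z_0)\le5/2$.

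Inject current at a spine node $z_i$, $i\ge1$, and consider any other node $z_j$, $j\ge1$. It has degree at most 6 and two grounded neighbors. By the maximum principle, its neighbors on the side away from the source have potentials between $0$ and its own. So its neighbor toward the source has between 3 and 6 times its potential. The remaining bounds follow, using $1/6\le\Gamma(z_i,z_i)\le1/2$ and $6^{-m(2q+1)}\ge2^{-6Q}$.

**The number $\alpha$.** Ground the parent of a tree node $y$ of depth $j$, as well as the hubs, and inject a unit current at $y$. Let $\kappa_j$ be the resulting potential at the sites of its subtree. Then $1/20\le\kappa_d\le1$.

For $j<d$, restricting to the subtree of a child shows that $\kappa_j/\kappa_{j+1}$ is the potential at $y$. This lies in $[1/4,1/2]$, since $y$ has degree 4 and two grounded neighbors. Put $\alpha=\kappa_1$. Then $1/(5q^2)\le\alpha\le1$.

**Part (b).** Let $M_0$ be the principal submatrix of $M$ on one tree without its root. A potential on this set is the sum of $M_0^{-1}$ applied to the local sources and the harmonic extension of the root value. At a site, that extension is $\alpha$ times the root value.

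This gives $\Gamma(x,y)=\alpha^2\Gamma(r_i,r_j)$ for $i\neq j$, with the additional term $M_0^{-1}(x,y)\ge0$ for $i=j$. Subtree swaps act transitively on the sites of a tree. So $M_0^{-1}(x,x)$ and $t(x)-\alpha t(r_i)$ are constant.

Call a spine segment together with its tree a *cell*. Suppose that all cells have the same sources, invariant under reflection of the segment. The solution on an isolated cell then has equal values at the two ends of the segment. Copies of it join to give the solution on the whole spine, with no current between cells.

Applying this to unit sources at the roots shows that $\sum_l\Gamma(r_i,r_l)$ is constant. Applying it to unit sources at all nodes of the cells shows that $t(r_i)-\Gamma(r_i,z_0)$ is constant. Finally, $\Gamma(r_i,z_0)=g_i$.

**Part (c).** Write $s=\sum_ys^y$, where $s^y$ is $1$ at the left child of $y$ and $-1$ at its right child. Both $\Gamma s^y$ and $\Gamma^2s^y$ are odd under the swap at $y$. So they vanish outside the two subtrees below $y$, and they are orthogonal to the invariant vectors $\mathbf 1$ and $t$.

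They are also invariant under swaps further down. Each therefore takes one value on the left sites and the opposite value on the right sites. That value depends only on the depth of $y$. This proves (c), and gives $h(x)=\sum_j\kappa_j\xi_j(x)$.

**Part (d).** Since $\kappa_{j+1}\ge2\kappa_j$, induction gives $\kappa_j-\sum_{i<j}\kappa_i\ge\alpha$. Considering the last step at which two sites differ proves the separation.

On each tree, $h=M_0^{-1}s$. The positive definite integer matrix $M_0$ has fewer than $20q$ rows, and its diagonal entries are at most 20. By Hadamard's inequality, $\det M_0\le20^{20q}$. ∎

### Proof of Lemma 4.6

In the definition of $\bar E$, subtract a constant from $x$ so that it vanishes at the hubs. This gives
$$\bar E(S)=\sum_{x,y\in S\cap W}\Gamma(x,y)-2\rho\sum_{x\in S\cap W}t(x)+\rho^2\mathbf 1^Tt.$$
Removing $x\in W$ from $S$, with $\rho$ held fixed, lowers this expression by at least $1/\deg x-6\rho$. Recall that $\rho\le1/(42q)$ and that $q$ is large. We show that if $S$ is not a transversal, moving one port lowers $\bar E$ by at least $n^{-5}$.

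*Case 1: a hub is not in $S$.* Move a port from $W$ to that hub. The decrease is at least $1/20-6\rho$.

*Case 2: both hubs are in $S$, and some port in $W$ is not a site.* That port has degree at most 6. At least $m(q-1)$ sites are free, and the row sums of $\Gamma$ are at most 3. So some free site $x$ has $\sum_{y\in S\cap W}\Gamma(x,y)\le3/(q-1)$.

Each of the 18 extra neighbors of $x$ provides conductance $2/3$ to ground, so $\Gamma(x,x)\le1/12$. Moving the port to $x$ gives a decrease of at least $1/12-6\rho-6/(q-1)$.

*Case 3: both hubs are in $S$, and all other ports are sites.* Let tree $i$ contain the largest number $\nu\ge2$ of ports, and let tree $j$ contain none. We have $\Gamma(r_i,r_i)\ge1/6$. The hub edges and spine neighbors of $r_j$ give $\Gamma(r_j,r_j)\le1/3$. By Lemma 4.5(a,b), moving a port from tree $i$ to a site of tree $j$ gives a decrease of at least
$$\alpha^2\Big(\frac{2\nu-1}6-\frac13-2\nu\,3^{-q}\Big)-2\rho\alpha\,3^{-q}\ \ge\ \frac{\alpha^2}{10}\ \ge\ n^{-5}.$$

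By Lemma 4.1, only transversals maximize $\bar\lambda_S(\epsilon)$. Hence every $k$-set satisfies
$$\lambda_S\le\bar\lambda_S\le\bar\lambda,$$
and the second inequality is strict unless $S$ is a transversal.

Let $\psi$ be the normalized constrained minimizer for a transversal $T$. The residual $(L+\epsilon D_T-\bar\lambda I)\psi$ is orthogonal to $U$, so it is a multiple of $e_a-e_b$. Its entry at $b$ minus its entry at $a$ equals $I_T(\epsilon)$.

If $I_T(\epsilon)=0$, then $\psi$ is a positive eigenvector, so $\lambda_T=\bar\lambda$. Conversely, if $\lambda_T=\bar\lambda$, then $\psi$ is an unconstrained minimizer and the residual vanishes. Thus the bound $\bar\lambda$ is attained exactly by the transversals with zero imbalance, which proves the lemma. ∎
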